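\documentclass[a4paper]{llncs}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[ruled,linesnumbered,noend,noline]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\DontPrintSemicolon

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\define}{\coloneqq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pl}{\underline{p}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rd}{rd}

\title{Packing under Convex Polynomial Constraints: Optimal Ratios for Every Degree and an Approximation Scheme for Pipelines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Klimm, Pfetsch, Raber, and Skutella gave a $(\sqrt5-1)/2$-approximation algorithm for binary packing under a convex quadratic constraint with non-negative coefficients. We strengthen their theorem in two directions. First, we extend it to constraints of every fixed degree $q$. We obtain the ratio $\tau_q$, the mean of the Poisson distribution whose $q$-th moment is one, and we prove that any better ratio is $\NP$-hard to achieve. The result covers all convex cubic constraints with non-negative coefficients, where the threshold is $\sqrt2-1$. For $q\ge4$, we assume that convexity has a sum-of-squares certificate. Any fixed number of constraints can be handled deterministically with ratio $\tau_q-\eps$. Second, for the gas pipeline problem that motivated the quadratic model, we improve the ratio from $0.618$ to $1-\eps$ on pipelines of arbitrary length, and we rule out a fully polynomial scheme unless $\mathsf P=\NP$.
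\end{abstract}

\section{Introduction}

This paper studies the packing problem
\begin{equation}\label{eq:P}\tag{$P$}
\begin{aligned}
\text{maximize}\qquad & p^\top x\\
\text{subject to}\qquad & f(x)\le c,\\
& x\in\{0,1\}^n,
\end{aligned}
\end{equation}
with profits $p\in\N^n$ and a budget $c\in\N$. The function $f$ is a \emph{cost polynomial}: it has non-negative integer coefficients, no constant term, and degree at most a fixed integer $q\ge2$. Rational data can be scaled to this form. A $\rho$-approximation algorithm runs in polynomial time and returns a feasible solution of profit at least $\rho\,\OPT$, where $\OPT$ is the optimal value.

Without convexity, \eqref{eq:P} contains the independent set problem. Klimm, Pfetsch, Raber, and Skutella~\cite{KPRS} treated the convex quadratic case $f(x)=x^\top Wx$, with $W$ non-negative and positive semi-definite (psd). Their main theorem gives the ratio $\phi=(\sqrt5-1)/2\approx0.618$. We ask what replaces $\phi$ in higher degree, and whether a constant loss is necessary for the instances that motivated their work.

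We call a cost polynomial \emph{admissible} if there is a polynomial identity
\begin{equation}\label{eq:cert}
u^\top\nabla^2f(z)\,u=\sum_{\nu}z^{\alpha_\nu}\,g_\nu(z,u)^2
\end{equation}
with finitely many monomials $z^{\alpha_\nu}$ and real polynomials $g_\nu$. This identity implies that $f$ is convex on $\R^n_{\ge0}$, and for $q\le3$ the converse holds as well (Lemma~\ref{lem:class}). The identity is used only in the analysis and is not part of the input. The following two applications are taken from~\cite{KPRS}, the second with a general exponent.

\begin{example}[Gas pipelines]\label{ex:gas}
A pipeline is a directed path whose edges $e$ have resistances $\beta_e>0$. Request $i$ offers a profit $p_i$ for carrying $a_i$ units of gas along a subpath $E_i$. By the Weymouth equation, the squared pressure drops along $e$ by $\beta_e$ times the square of the flow. A bound on the total drop therefore reads
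\[
\sum_e\beta_e\Bigl(\sum_{i:\,e\in E_i}a_ix_i\Bigr)^2\le c .
\]
We call this case of \eqref{eq:P} the \emph{pipeline problem}. The instances in the computational study of~\cite{KPRS} are of this type.
\end{example}

\begin{example}[Energy budgets]\label{ex:speed}
Task $i$ puts a load $a_{ei}\ge0$ on each core $e$ of a processor. Running core $e$ at speed $s$ takes power $\beta_es^q$, and a common model has $q=3$. The selected tasks can be finished in unit time with energy $c$ if and only if $\sum_e\beta_e(\sum_ia_{ei}x_i)^q\le c$. The algorithm of~\cite{KPRS} applies only when $q=2$.
\end{example}

\subsection{Our Results}

Let $N_t$ be a Poisson random variable with mean $t$. Define $\tau_q\in(0,1)$ by
\[
B_q(\tau_q)=1,\qquad\text{where } B_q(t)\define\E[N_t^q].
\]
Since $B_2(t)=t+t^2$ and $B_3(t)=t+3t^2+t^3$, the first two values are the inverse golden and silver ratios:
\[
\tau_2=\phi,\qquad \tau_3=\sqrt2-1,\qquad \tau_4\approx0.285,\qquad \tau_5\approx0.198 .
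\]

Section~\ref{sec:alg} gives a deterministic $\tau_q$-approximation algorithm for \eqref{eq:P} with an admissible constraint (Theorem~\ref{thm:main}). The case $q=2$ recovers the main theorem of~\cite{KPRS}. Section~\ref{sec:multi} obtains the ratio $\tau_q-\eps$ for any fixed number of admissible constraints (Theorem~\ref{thm:multi}). Section~\ref{sec:hard} shows that the ratio $\tau_q+\eps$ is $\NP$-hard to achieve for every $q$, already for Example~\ref{ex:speed} with unit profits (Theorem~\ref{thm:hard}). This determines the approximation threshold for admissible constraints of every degree. We do not know whether $\tau_q$ can be achieved for $q\ge4$ when $f$ is convex but has no certificate~\eqref{eq:cert}.

Section~\ref{sec:pipe} shows that pipelines are not subject to this threshold. We give a polynomial-time approximation scheme (PTAS) for the pipeline problem, with no restriction on the number of edges or the size of the data and with no violation of the budget (Theorem~\ref{thm:ptas}). The problem is strongly $\NP$-hard (Theorem~\ref{thm:strong}).

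\subsection{Related Work}

Besides the ratio $\phi$, Klimm et al.~\cite{KPRS} prove hardness of approximation within $\frac{91}{92}+\eps$. For $r$ quadratic constraints, their preprint gives a randomized algorithm whose ratio approaches $1/(1+2(r+1)(1+1/r)^r)$. Nguyen et al.~\cite{NEKK} extend the golden ratio rounding to submodular quadratic objectives. Elbassioni and Nguyen~\cite{EN} give a PTAS when $f$ is a sum of a constant number of squares of non-negative linear forms, which covers pipelines with a constant number of edges. For general pipelines, $\phi$ is the best earlier ratio known to us. If the pressure constraint is replaced by edge capacities, one obtains unsplittable flow on a path, which has a PTAS due to Grandoni et al.~\cite{GMW}. Alem\'an Espinosa et al.~\cite{AIS} study packing under a symmetric norm budget. In their problems, each selected item contributes to a single coordinate of the load vector.

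The closest work in higher degree concerns minimization. Makarychev and Sviridenko~\cite{MS} minimize sums of $q$-th powers of non-negative linear forms over various combinatorial sets, within a factor arbitrarily close to the Bell number $B_q(1)$. The idea of comparing independent rounding with a Poisson multiple of a correlated solution comes from their work, and Lemma~\ref{lem:poisson} is a multivariate counterpart of their decoupling inequality. Their relaxation needs a decomposition of the cost into functions of non-negative linear forms, which we do not assume. We use Lasserre's moment relaxation~\cite{Las02} instead, and we adapt his proof of Jensen's inequality for sos-convex polynomials~\cite{Las09}.

Paccagnan and Gairing~\cite{PG} prove that the Bell number is the optimal factor for minimizing the social cost in polynomial congestion games. Like their reduction and that of Barman et al.~\cite{BFF}, ours follows Feige's construction~\cite{Feige} from Label Cover and partition systems. In our setting the analysis must allow a solution to select any number of labels at each vertex.

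\section{Preliminaries}

We write $[n]\define\{1,\dots,n\}$, $p(S)\define\sum_{i\in S}p_i$, and $p_{\max}\define\max_ip_i$, and we identify a set $S\subseteq[n]$ with its characteristic vector $\chi_S$. Items without profit are deleted, so $p_i\ge1$ for all $i$. The support of an exponent vector $\alpha$ is denoted by $\supp\alpha$.

Replacing each monomial $x^\alpha$ of a cost polynomial $f$ by $\prod_{i\in\supp\alpha}x_i$ gives its \emph{multilinear extension} $F$. It agrees with $f$ on $\{0,1\}^n$, is non-decreasing on $[0,1]^n$, and satisfies
\begin{equation}\label{eq:scale}
F(\theta z)\le\theta F(z)\qquad\text{for }\theta\in[0,1],\ z\in[0,1]^n .
\end{equation}

Let $(m)_k\define m(m-1)\cdots(m-k+1)$, and let $S(q,k)$ be the number of partitions of $[q]$ into $k$ blocks. From $\E[(N_t)_k]=t^k$ we get $B_q(t)=\sum_{k=1}^qS(q,k)\,t^k$. Thus $B_q$ is convex and strictly increasing on $\R_{\ge0}$, and $\tau_q\le\phi$. For fixed $u>0$, we also have
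\[
B_q(u3^{-q/3})=e^{-u3^{-q/3}}\sum_{k\ge1}\Bigl(\frac{k^3}{3^k}\Bigr)^{q/3}\frac{u^k}{k!}\longrightarrow\frac{u^3}{6}\qquad(q\to\infty),
\]
because $k^3<3^k$ for $k\ne3$. Hence $\tau_q=(6^{1/3}+o(1))\,3^{-q/3}$.

A polynomial is \emph{sos-convex}~\cite{HN} if \eqref{eq:cert} holds with all $\alpha_\nu=0$. So sos-convex cost polynomials are admissible. The next lemma gives two further classes.

\begin{lemma}\label{lem:class}
Let $f$ be a cost polynomial.
\begin{enumerate}
\item[(i)] If $f$ has degree at most three and is convex on $\R^n_{\ge0}$, then $f$ is admissible.
\item[(ii)] If $f$ is a non-negative combination of powers of linear forms with non-negative coefficients, then $f$ is admissible.
\item[(iii)] In any identity \eqref{eq:cert}, every summand has degree at most $q$ in $(z,u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the Hessian $\nabla^2f(z)=W_0+\sum_iz_iW_i$ is psd for all $z\ge0$. Taking $z=0$ shows that $W_0$ is psd, and letting $z_i\to\infty$ shows that $W_i$ is psd. Each form $u^\top W_iu$ is therefore a sum of squares. For (ii), the Hessian form of $(a^\top z)^k$ with $k\ge2$ is $k(k-1)(a^\top z)^{k-2}(a^\top u)^2$, and we expand $(a^\top z)^{k-2}$.

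For (iii), suppose that the largest degree $D$ of a summand exceeds $q$. The homogeneous parts of degree $D$ of the summands are non-negative on $\R^n_{\ge0}\times\R^n$, and they add up to zero. So all of them vanish on a set with non-empty interior, and hence identically. This contradicts the choice of $D$.
\qed\end{proof}

All our algorithms use partial enumeration~\cite{Sahni}, in the same way as~\cite{KPRS}. For a non-empty feasible set $H$, put $\pl\define\min_{i\in H}p_i$. The \emph{residual instance} of $H$ consists of the items $i\notin H$ with $p_i\le\pl$, the polynomial $\tilde f(x)\define f(\chi_H+x)-f(\chi_H)$ in their variables, and the budget $\tilde c\define c-f(\chi_H)$. If there are several constraints, each is treated in this way.

\begin{lemma}\label{lem:residual}
If $f$ is admissible, then so is $\tilde f$. A set $S$ of residual items is feasible for the residual instance if and only if $H\cup S$ is feasible. If $H$ consists of the $|H|$ most profitable items of an optimal solution, then the residual instance has optimal value $\OPT-p(H)$.
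\end{lemma}

\begin{proof}
Clearly $\tilde f$ is a cost polynomial. In \eqref{eq:cert}, set $z_i=1$ for $i\in H$, set $z_i=0$ for the deleted items, and set $u_i=0$ for both kinds. Each monomial becomes a monomial or zero, so this is a certificate for $\tilde f$. The other statements follow from the definition.
\qed\end{proof}

\section{An Approximation Algorithm for Every Degree}\label{sec:alg}

The algorithm of~\cite{KPRS} rests on the bound $F(ty)\le t^2\,y^\top Wy+t\sum_iw_{ii}y_i$, whose two terms are convex in $y$. For $f(x)=(a^\top x)^3$, the corresponding bound contains the term $3t^2(\sum_ia_i^2y_i)(\sum_ia_iy_i)$, which is not convex in general. We control all such terms at once through a moment relaxation.

In view of the next section, we allow admissible constraints $f_k(x)\le c_k$, $k\in[r]$. There is a variable $y_S$ for every non-empty $S\subseteq[n]$ with $|S|\le2q$, and we set $y_\emptyset\define1$ and $y_i\define y_{\{i\}}$. Let $M(y)\define(y_{S\cup T})_{|S|,|T|\le q}$. Let $L_y$ be the linear functional on polynomials of degree at most $2q$ with $L_y(x^\alpha)\define y_{\supp\alpha}$. The relaxation is
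\begin{equation}\label{eq:R}\tag{$R$}
\begin{aligned}
\text{maximize}\qquad & \textstyle\sum_ip_iy_i\\
\text{subject to}\qquad & L_y(f_k)\le c_k+\tfrac12 &&\text{for all }k\in[r],\\
& 0\le y_S\le1 &&\text{for all }S,\\
& M(y)\text{ is psd}.
\end{aligned}
\end{equation}
A feasible binary vector $x$ gives the solution $y_S=\prod_{i\in S}x_i$, so the value of \eqref{eq:R} is at least $\OPT$. The term $\frac12$ ensures that there is an interior point. It is harmless because each $f_k$ takes integer values on $\{0,1\}^n$.

The next lemma is the central estimate. Its proof treats $y$ as if it were the moment vector of a random solution and adds up a Poisson number of independent copies.

\begin{lemma}\label{lem:poisson}
Let $f$ be admissible, with multilinear extension $F$, and let $M(y)$ be psd. Then, for all $t\ge0$,
\[
F(ty_1,\dots,ty_n)\le B_q(t)\,L_y(f).
\]
\end{lemma}

\begin{proof}
Fix an integer $m\ge1$ and take $m$ vectors $x^1,\dots,x^m$ of $n$ variables each. On polynomials of degree at most $2q$ in these variables, define a linear functional by
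\[
L^{m}\bigl((x^1)^{\alpha_1}\cdots(x^m)^{\alpha_m}\bigr)\define\prod_{j=1}^my_{\supp\alpha_j}.
\]
We first show that
\begin{equation}\label{eq:pos}
L^m(\mu g^2)\ge0\quad\text{for every monomial $\mu$ and polynomial $g$ with $\deg(\mu g^2)\le q$.}
\end{equation}
The value of $L^m$ on a monomial depends only on which variables occur in it, so $L^m(\mu g^2)=L^m((\mu g)^2)$. For a tuple $(S_1,\dots,S_m)$ of sets of size at most $q$, let $\gamma_{S_1,\dots,S_m}$ be the sum of the coefficients of the monomials of $\mu g$ with these supports. Then $L^m((\mu g)^2)=\gamma^\top M(y)^{\otimes m}\gamma$. Tensor powers of psd matrices are psd, which proves \eqref{eq:pos}. In particular, $L^m$ and $L_y=L^1$ are non-negative on monomials of degree at most $q$.

Put $s\define x^1+\dots+x^m$ and $u^j\define mx^j-s$. We bound $L^m(f(s))$ from both sides. Taylor's formula gives the polynomial identity
\[
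f(mx^j)-f(s)-\nabla f(s)^\top u^j=\int_0^1(1-\theta)\,(u^j)^\top\nabla^2f\bigl((1-\theta)s+\theta mx^j\bigr)\,u^j\,d\theta .
\]
For fixed $\theta$, the entries of $(1-\theta)s+\theta mx^j$ are linear forms with non-negative coefficients. By \eqref{eq:cert} and Lemma~\ref{lem:class}(iii), the integrand is thus a non-negative combination of polynomials as in \eqref{eq:pos}. Hence $L^m$ is non-negative on the left-hand side. We average over $j$ and use $\sum_ju^j=0$ to obtain
\begin{equation}\label{eq:upper}
L^m(f(s))\le L_y(f(mx))\le m^qL_y(f).
\end{equation}
The second inequality holds monomial by monomial.

For the lower bound, write $f=\sum_\alpha f_\alpha x^\alpha$, and consider an exponent $\alpha$ with support $S$. For each injective map $\iota\colon S\to[m]$, the expansion of $s^\alpha$ contains the monomial $\prod_{i\in S}(x_i^{\iota(i)})^{\alpha_i}$. These $(m)_{|S|}$ monomials are distinct, and $L^m$ maps each of them to $\prod_{i\in S}y_i$. All other terms of the expansion contribute non-negatively. Together with \eqref{eq:upper}, this gives
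\[
\sum_\alpha f_\alpha\,(m)_{|\supp\alpha|}\prod_{i\in\supp\alpha}y_i\le m^qL_y(f).
\]
As $f$ has no constant term, the inequality also holds for $m=0$. We substitute $m=N_t$ and take expectations. By $\E[(N_t)_k]=t^k$, the left-hand side becomes $F(ty_1,\dots,ty_n)$.
\qed\end{proof}

\begin{lemma}\label{lem:frac}
Given admissible constraints $f_k(x)\le c_k$, $k\in[r]$, one can compute in polynomial time a rational vector $z\in[0,1]^n$ such that $p^\top z\ge\tau_q\OPT-\frac18$ and $F_k(z)\le c_k+\frac12$ for all $k$.
\end{lemma}

\begin{proof}
We use a standard consequence of the ellipsoid method~\cite{GLS}. If the feasible region of a rational semidefinite program lies in the unit cube and contains a given rational ball, then an exactly feasible rational point with additive error at most $\frac1{16}$ can be found in time polynomial in the encoding lengths of the program and the ball.

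To find such a ball for \eqref{eq:R}, let $\eta\define1/(4+4\sum_kf_k(1,\dots,1))$ and $y^0_S\define\eta^{|S|}$. All linear inequalities are strict at $y^0$. This point is the moment vector of a distribution with full support on $\{0,1\}^n$. A non-zero multilinear polynomial does not vanish on all of $\{0,1\}^n$, so $M(y^0)$ is positive definite. Its smallest eigenvalue is at least $\det M(y^0)/(\operatorname{tr}M(y^0))^{D-1}$, where $D=n^{O(q)}$ is its order. This yields a feasible ball around $y^0$ of polynomial encoding length.

We can therefore compute a feasible $y$ with $\sum_ip_iy_i\ge\OPT-\frac1{16}$. Bisection gives a rational $t\in[0,\tau_q]$ with $(\tau_q-t)\,p([n])\le\frac1{16}$. By Lemma~\ref{lem:poisson} and $B_q(t)\le1$, the vector $z\define(ty_i)_{i\in[n]}$ has both properties.
\qed\end{proof}

For a single constraint, we finish with pipage rounding~\cite{AS}, as is done in~\cite{KPRS,MS}.

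\begin{lemma}\label{lem:pipage}
Given a cost polynomial $f$ and a rational $z\in[0,1]^n$, one can compute in polynomial time a vector $x\in\{0,1\}^n$ with $f(x)\le F(z)$ and $p^\top x\ge p^\top z-p_{\max}$.
\end{lemma}

\begin{proof}
Suppose that two coordinates $z_i$ and $z_j$ are fractional, and consider the line $z(\theta)\define z+\theta(\chi_{\{i\}}/p_i-\chi_{\{j\}}/p_j)$. The profit is constant on this line. The function $F(z(\theta))$ has degree at most two, and the coefficient of $\theta^2$ is $-\partial_i\partial_jF(z)/(p_ip_j)\le0$. By concavity, $F$ is at most $F(z)$ at one of the two endpoints of the part of the line in $[0,1]^n$. We move to this endpoint, which makes $z_i$ or $z_j$ integral.

After fewer than $n$ steps, at most one coordinate is fractional, and we set it to zero. A common denominator of the initial numbers $p_iz_i$ remains a common denominator throughout, so all numbers have polynomial size.
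\qed\end{proof}

\begin{algorithm}[tb]
\ForEach{feasible $H\subseteq[n]$ with $|H|\le h$}{
  $S_H\leftarrow H$\;
  \If{$|H|=h$}{
    $z\leftarrow$ vector of Lemma~\ref{lem:frac} for the residual instance of $H$\;
    $x\leftarrow$ rounding of $z$\;
    $S_H\leftarrow H\cup\{i:x_i=1\}$\;
  }
}
\textbf{return} a most profitable set $S_H$\;
\caption{Poisson scaling with enumeration depth $h$\label{alg:main}}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every fixed $q\ge2$, Algorithm~\ref{alg:main} with $h=3$ and the rounding of Lemma~\ref{lem:pipage} is a $\tau_q$-approximation algorithm for \eqref{eq:P} with admissible $f$. In particular, the ratio $\sqrt2-1$ is achieved for every cubic cost polynomial that is convex on $\R^n_{\ge0}$.
\end{theorem}

\begin{proof}
Each rounded vector satisfies $\tilde f(x)\le\tilde c+\frac12$, and thus $\tilde f(x)\le\tilde c$ by integrality. So all sets $S_H$ are feasible. An optimal solution with fewer than three items is found by the enumeration. Otherwise, let $H$ consist of its three most profitable items. Then $p(H)\ge3\pl$ and $\pl\ge1$, and Lemmas~\ref{lem:residual}, \ref{lem:frac}, and~\ref{lem:pipage} give
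\begin{align*}
p(S_H)&\ge p(H)+\tau_q\bigl(\OPT-p(H)\bigr)-\tfrac18-\pl\\
&\ge\tau_q\OPT+\bigl(3(1-\tau_q)-\tfrac98\bigr)\pl .
\end{align*}
The last term is positive because $3(1-\tau_q)\ge3(1-\phi)>1.14$. The statement on cubics follows from Lemma~\ref{lem:class}(i).
\qed\end{proof}

\section{Several Packing Constraints}\label{sec:multi}

With several constraints, a pipage step that is good for one of them may be bad for another. We round the coordinates one at a time instead. An item is discarded if its current marginal cost is large, and otherwise it is rounded by the method of conditional expectations~\cite{Rag}. One potential function bounds both the rounding error and the discarded mass.

\begin{lemma}\label{lem:multi}
Let $f_1,\dots,f_r$ be cost polynomials, and let $b_1,\dots,b_r>0$, $\eps\in(0,\frac12)$, and $z\in[0,1]^n$ be rational with $F_k(z)\le b_k$ for all $k$. One can compute in polynomial time a vector $x\in\{0,1\}^n$ with $f_k(x)\le b_k$ for all $k$ and
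\[
p^\top x\ge(1-2\eps)\,p^\top z-\kappa\,p_{\max},\qquad\text{where }\kappa\define(q+1)^2(r+1)^2/\eps^2 .
\]
\end{lemma}

\begin{proof}
We may assume $p^\top z>0$. Put $G_0(w)\define p^\top w/p^\top z$ and $G_k\define F_k/b_k$ for $k\in[r]$, and define
\[
G\define\sum_{k=0}^rG_k,\qquad A_i(w)\define\sum_{j>i}w_j\,\partial_jG(w),\qquad\delta\define\frac{\eps^2}{(q+1)(r+1)} .
\]
The polynomials $G$ and $A_i$ are multilinear with non-negative coefficients, and $A_0\le qG$ on $[0,1]^n$.

We maintain a point $w\in[0,1]^n$, an error vector $d=(d_0,\dots,d_r)$, and a discarded mass $\mu$. Initially, $w=(1-\eps)z$, $d=0$, and $\mu=0$. Step $i=1,\dots,n$ makes $w_i$ integral. The potential after step $i$ is
\[
\Psi_i\define\norm{d}_2^2+\delta\bigl(A_i(w)+G(w)\bigr)+\delta^2\mu .
\]
We have $\Psi_0\le\delta(q+1)(r+1)=\eps^2$, and we show how to ensure $\Psi_i\le\Psi_{i-1}$. At the start of step $i$, let $g\define(\partial_iG_k(w))_{k=0}^r\ge0$ and $\gamma\define\norm g_1=\partial_iG(w)$.

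\smallskip\noindent
\textbf{First case: $\gamma>\delta$.} We add $w_i$ to $\mu$ and then set $w_i$ to zero. The term $\delta G(w)$ falls by at least as much as $\delta^2\mu$ grows. The new value of $A_i$ is at most the old value of $A_{i-1}$. Thus $\Psi_i\le\Psi_{i-1}$.

\smallskip\noindent
\textbf{Second case: $\gamma\le\delta$.} We add $(\xi-w_i)g$ to $d$ and then set $w_i$ to $\xi$, where $\xi\in\{0,1\}$ is chosen to minimize $\Psi_i$. To bound this minimum, let $\xi$ be random with mean $w_i$. By multilinearity, $A_i(w)$ and $G(w)$ are unchanged in expectation. The expected growth of $\norm d_2^2$ is
\[
w_i(1-w_i)\norm g_2^2\le\delta\,w_i\gamma=\delta\bigl(A_{i-1}(w)-A_i(w)\bigr),
\]
where $w$ is the point before the step. Hence $\E[\Psi_i]\le\Psi_{i-1}$.

\smallskip
Let $x$ be the final point. From $\Psi_n\le\eps^2$ we get $|d_k|\le\eps$ for all $k$ and $\mu\le\eps^2/\delta^2=\kappa$. The quantity $G_k(w)-d_k$ does not change in the second case and does not grow in the first. By \eqref{eq:scale}, it is at most $1-\eps$ initially, so $G_k(x)\le1$. For $k=0$, it starts at exactly $1-\eps$ and falls by at most $\mu\,p_{\max}/p^\top z$ in total. This gives the bound on the profit. Each coordinate of $w$ is always $0$, $1$, or its initial value, so all numbers have polynomial size.
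\qed\end{proof}

\begin{theorem}\label{thm:multi}
For all fixed $q\ge2$, $r\ge1$, and $\eps>0$, there is a deterministic $(\tau_q-\eps)$-approximation algorithm for packing under $r$ admissible constraints.
\end{theorem}

\begin{proof}
Choose a rational $\eps'\in(0,\frac12)$ with $2\eps'\le\eps$, and let $\kappa$ be the constant of Lemma~\ref{lem:multi} for $\eps'$. Run Algorithm~\ref{alg:main} with $h\define\lceil3(\kappa+1)\rceil$, and round by Lemma~\ref{lem:multi} with $b_k=\tilde c_k+\frac12$. As before, all candidates are feasible, and an optimal solution with fewer than $h$ items is found directly. Otherwise, let $H$ consist of its $h$ most profitable items. Since $1-\tau_q\ge\frac13$,
\begin{align*}
p(S_H)&\ge p(H)+(1-2\eps')\,\tau_q\bigl(\OPT-p(H)\bigr)-\tfrac18-\kappa\pl\\
&\ge(1-2\eps')\,\tau_q\OPT+\bigl(\tfrac h3-\tfrac18-\kappa\bigr)\pl\ \ge\ (\tau_q-\eps)\OPT,
\end{align*}
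as claimed.
\qed\end{proof}

\section{Matching Approximation Hardness}\label{sec:hard}

A Label Cover instance consists of a biregular bipartite graph $(U,V,E)$, finite alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{uv}\colon\Sigma\to\Gamma$ for each edge $uv$. A labeling assigns labels from $\Sigma$ to $U$ and labels from $\Gamma$ to $V$. It satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. The PCP theorem~\cite{ALMSS} and parallel repetition~\cite{Raz} imply the following; see~\cite{Feige} for the regularity. For every $\delta>0$, there are alphabets of constant size for which it is $\NP$-hard to distinguish these two cases:
\begin{description}
\item[$\mathsf{Yes}$:] some labeling satisfies all edges;
\item[$\mathsf{No}$:] every labeling satisfies at most a $\delta$-fraction of the edges.
\end{description}

\begin{theorem}\label{thm:hard}
For every integer $q\ge2$ and every $\eps>0$, approximating \eqref{eq:P} within $\tau_q+\eps$ is $\NP$-hard. This holds even if all profits equal one and $f$ is a sum of $q$-th powers of linear forms with non-negative integer coefficients.
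\end{theorem}

\begin{proof}
Fix an integer $h>(q+2)/\eps$, and take a Label Cover instance for $\delta\define h^{-9}$. The items are the pairs $(u,\sigma)\in U\times\Sigma$, each with profit one. A \emph{resource} is a tuple $(v,u_1,\dots,u_h,\omega)$, where $v\in V$, the $u_j$ are neighbors of $v$ that need not be distinct, and $\omega\colon\Gamma\to[h]$ is any map. Its load is the linear form
\[
\ell(x)\define\sum_{j=1}^h\ \sum_{\sigma\in\Sigma:\ \omega(\pi_{u_jv}(\sigma))=j}x_{u_j,\sigma}.
\]
Let $f$ be the sum of $\ell^q$ over all resources, and let $c$ be the number of resources, which is polynomial. Then $x$ is feasible if and only if $\E[\ell(x)^q]\le1$ for a uniformly random resource. By biregularity, $v$ is uniform in $V$ and each $u_j$ is uniform in $U$. Given $v$, the $u_j$ and the values of $\omega$ are independent.

For a $\mathsf{Yes}$-instance, select for each $u$ its label in a labeling that satisfies all edges. In each resource, the labels of all $u_j$ project to the label $\gamma$ of $v$, so only $j=\omega(\gamma)$ contributes. Every load equals one, and $\OPT\ge|U|$.

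Now let $x$ be feasible for a $\mathsf{No}$-instance, with profit $t|U|$. We show that $t\le\tau_q+(q+2)/h$, which proves the theorem. Let $\Lambda_u\define\{\sigma:x_{u,\sigma}=1\}$, $k_u\define|\Lambda_u|$, and $D\define\sum_{j}k_{u_j}$.

We first remove long lists. Given $v,u_1,\dots,u_h$, the expected load is $D/h$. Loads are integers, so for a uniform $u\in U$,
\[
1\ge\E[\ell(x)^q]\ge\E[\ell(x)^2]\ge\E[D^2]/h^2\ge\E[k_u^2]/h .
\]
Hence the lists with $k_u>h^2$ contribute at most $\E[k_u^2]/h^2\le1/h$ to $t=\E[k_u]$. We empty these lists and keep the notation. The vector $x$ is still feasible, and now $k_u\le h^2$ for all $u$ and $\E[D/h]\ge t-1/h$.

Call $(v,u_1,\dots,u_h)$ \emph{good} if the $h$ sets $\pi_{u_jv}(\Lambda_{u_j})$ are pairwise disjoint. For $i\ne j$, let $\rho$ be the probability that the $i$-th and $j$-th sets intersect. Consider the following random labeling. Each $u$ draws a uniform label from $\Lambda_u$. Independently, each $v$ draws a uniform neighbor $u'$ and a uniform $\sigma'\in\Lambda_{u'}$, and takes the label $\pi_{u'v}(\sigma')$. An arbitrary label is used whenever a list is empty. For a uniform edge $uv$, the triple $(v,u,u')$ is distributed as $(v,u_i,u_j)$. So the expected fraction of satisfied edges is at least $\rho/h^4$, and $\rho\le h^4\delta$. By a union bound, the tuple fails to be good with probability at most $h^6\delta=h^{-3}$.

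Fix a good tuple. As a function of $\omega$, the load is a sum of $D$ indicators of events of the form $\omega(\gamma)=j$. Since the tuple is good, two of these events with the same $\gamma$ also have the same $j$. Therefore, any $k$ of them occur together with probability at least $h^{-k}$. Expanding the $q$-th power gives
\[
\E_\omega[\ell(x)^q]\ge\sum_{k=1}^qS(q,k)\,\frac{(D)_k}{h^k}\ge B_q\Bigl(\frac{\max\{D-q,0\}}h\Bigr).
\]
Let $Z\define\max\{D-q,0\}/h$ for good tuples and $Z\define0$ otherwise. By Jensen's inequality, $B_q(\E[Z])\le\E[B_q(Z)]\le1$, and thus $\E[Z]\le\tau_q$. On the other hand, $D/h\le h^2$ always holds, so
\[
\E[Z]\ge\E[D/h]-\frac qh-h^2\cdot h^{-3}\ge t-\frac{q+2}h .
\]
The two bounds on $\E[Z]$ give the claim.
\qed\end{proof}

\section{An Approximation Scheme for Gas Pipelines}\label{sec:pipe}

We return to Example~\ref{ex:gas} and scale all data to integers. Requests with an empty path or zero demand can always be accepted, so we assume that there are none. Lay out the edges as consecutive half-open intervals of lengths $\beta_e$ on the real line. Request $i$ then occupies an interval $I_i$ of positive integer length $|I_i|$. With $\norm\cdot$ denoting the norm of $L^2(\R)$, we have
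\[
f(\chi_S)=\norm{\ell_S}^2,\qquad\text{where }\ell_S\define\sum_{i\in S}a_i\one_{I_i}.
\]
The residual instance of a set $H$ has the cost
\begin{equation}\label{eq:piperes}
\tilde f(\chi_S)=b(S)+\norm{\ell_S}^2,\qquad\text{where }b(S)\define\sum_{i\in S}b_i,\quad b_i\define2a_i\int_{I_i}\ell_H\ \ge0 .
\end{equation}

Our plan is to shrink each interval to a grid whose mesh is proportional to its own length, and then to optimize by dynamic programming over nested grids. The danger is that errors from many length scales add up. The next lemma shows that they do not. It uses a duality argument known from Bojarski's lemma~\cite{Boj} in harmonic analysis.

For a function $g\ge0$ on $\R$, let $(\mathcal Mg)(s)$ be the supremum of $\frac1{|I|}\int_Ig$ over all intervals $I\ni s$ of finite positive length. The Hardy--Littlewood maximal theorem~\cite{HL} gives $\norm{\mathcal Mg}_{L^\nu}\le\frac{2\nu}{\nu-1}\norm g_{L^\nu}$ for $1<\nu<\infty$. For $\nu=\frac43$, this reads
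\begin{equation}\label{eq:HL}
\int(\mathcal Mg)^{4/3}\le16\int g^{4/3}.
\end{equation}

\begin{lemma}\label{lem:trim}
For $i\in S$, let $J_i\subseteq I_i$ be intervals with $|I_i\setminus J_i|\le\eta|I_i|$, and let $\ell'_S\define\sum_{i\in S}a_i\one_{J_i}$. Then $\norm{\ell_S-\ell'_S}\le4\eta^{1/3}\norm{\ell_S}$.
\end{lemma}

\begin{proof}
Put $g\define\ell_S-\ell'_S\ge0$ and $\psi\define(\mathcal M(g^{3/2}))^{2/3}$. Applying \eqref{eq:HL} to $g^{3/2}$ gives $\norm\psi\le4\norm g$. By H\"older's inequality,
\[
\int_{I_i\setminus J_i}g\le(\eta|I_i|)^{1/3}\Bigl(\int_{I_i}g^{3/2}\Bigr)^{2/3}
=\eta^{1/3}|I_i|\Bigl(\frac1{|I_i|}\int_{I_i}g^{3/2}\Bigr)^{2/3}\le\eta^{1/3}\int_{I_i}\psi .
\]
We multiply by $a_i$, sum over $i\in S$, and apply the Cauchy--Schwarz inequality:
\[
\norm g^2=\sum_{i\in S}a_i\int_{I_i\setminus J_i}g\le\eta^{1/3}\int\ell_S\,\psi\le4\eta^{1/3}\norm{\ell_S}\,\norm g .
\]
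This implies the lemma.
\qed\end{proof}

Fix an odd integer $K\ge13$, which determines the accuracy. Let $\Delta_i$ be the power of two with $K|I_i|\le\Delta_i<2K|I_i|$. Let $\Delta$ be the smallest power of two that is at least every $\Delta_i$ and at least the length of the pipeline. For a \emph{shift} $\theta\in\{0,\dots,K-1\}$, the \emph{cells} are the intervals
\[
\theta\Delta/K+\bigl[k2^j,(k+1)2^j\bigr),\qquad k,j\in\Z,\quad 2^j\le\Delta .
\]
Any two cells are nested or disjoint. If a cell of length $\Delta_i$ contains $I_i$, we call it the \emph{home} of request $i$. Otherwise the request is \emph{cut}. This is the shifting technique of Hochbaum and Maass~\cite{HM}, with an odd number of shifts as in Chan~\cite{Chan}.

\begin{lemma}\label{lem:shift}
Each request is cut for at most one shift.
\end{lemma}

\begin{proof}
The cells of length $\Delta_i$ have the endpoints $(\Delta_i/K)(\theta\Delta/\Delta_i+kK)$, $k\in\Z$. Since $\Delta/\Delta_i$ is a power of two and $K$ is odd, these sets partition $(\Delta_i/K)\Z$ as $\theta$ varies. The interior of $I_i$ has length at most $\Delta_i/K$, so it contains at most one point of $(\Delta_i/K)\Z$.
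\qed\end{proof}

Now fix a shift, discard the cut requests, and number the others so that $\Delta_1\ge\Delta_2\ge\cdots$. Let $R$ be the power of two with $4K^4\le R<8K^4$. Let $J_i$ be the union of the cells of length $\Delta_i/R$ that are contained in $I_i$. Then
\begin{equation}\label{eq:trimmed}
|I_i\setminus J_i|\le2\Delta_i/R\le|I_i|/K^3 .
\end{equation}

We also round loads. Put $A\define\sum_ia_i$. For $v\in\N$, obtain $\rd(v)$ from $\min\{v,A\}$ by setting all but the leading $\lceil\log_2(Kn)\rceil+1$ binary digits to zero. For $v\le A$, we have $0\le v-\rd(v)\le v/(Kn)$. The range $\mathcal V$ of $\rd$ has size $O(Kn\log(A+2))$.

For a function $\lambda$ with values in $\mathcal V$, let $\lambda\oplus i$ equal $\rd(\lambda+a_i)$ on $J_i$ and $\lambda$ elsewhere. Let $\lambda\oplus S$ be the result of applying this operation for all $i\in S$ in increasing order. The \emph{surrogate cost} of $S$ is
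\[
\hat f(S)\define b(S)+\norm{0\oplus S}^2 .
\]

\begin{lemma}\label{lem:surrogate}
Every set $S$ of uncut requests satisfies $(1-\frac{10}K)\,\tilde f(\chi_S)\le\hat f(S)\le\tilde f(\chi_S)$.
\end{lemma}

\begin{proof}
At any point $s$, computing $0\oplus S$ takes at most $n$ roundings. Each is applied to a number that is at most $\ell'_S(s)\le A$. Hence $(1-\frac1K)\ell'_S\le0\oplus S\le\ell'_S\le\ell_S$. Lemma~\ref{lem:trim} and \eqref{eq:trimmed} give $\norm{\ell'_S}\ge(1-\frac4K)\norm{\ell_S}$. Thus $(1-\frac5K)\norm{\ell_S}\le\norm{0\oplus S}\le\norm{\ell_S}$. It remains to square and use \eqref{eq:piperes}.
\qed\end{proof}

\begin{lemma}\label{lem:dp}
Given profits $\bar p_i\in\{0,\dots,n\}$, a set $S$ of uncut requests that maximizes $\bar p(S)$ subject to $\hat f(S)\le\tilde c$ can be found in time $N^{O(K^4)}$, where $N$ is the input size.
\end{lemma}

\begin{proof}
Call a cell \emph{active} if it contains the home of some request. There are at most $n(1+\log_2\Delta)$ active cells. A \emph{profile} of a cell $Q$ is a function $\lambda\colon Q\to\mathcal V$ that is constant on each of the $R$ cells of length $|Q|/R$ in $Q$. Each cell has $|\mathcal V|^R$ profiles.

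Let $Q$ be a cell, and let $i_1<\dots<i_k$ be the requests with home $Q$, where possibly $k=0$. For $j\in\{0,\dots,k\}$, a profile $\lambda$ of $Q$, and an integer $P$, define
\[
T(Q,j,\lambda,P)\define\min_S\ \Bigl(b(S)+\int_Q(\lambda\oplus S)^2\Bigr).
\]
Here $S$ ranges over the sets with $\bar p(S)=P$ whose members either are among $i_{j+1},\dots,i_k$ or have their home strictly inside $Q$. The value is $\infty$ if there is no such set, so only $0\le P\le n^2$ is relevant. If $Q$ is not active, the only finite values are $T(Q,0,\lambda,0)=\int_Q\lambda^2$.

Let $Q$ be active. If $j<k$, put $i\define i_{j+1}$. The set $J_i$ is a union of cells of length $|Q|/R$, so $\lambda\oplus i$ is again a profile of $Q$. Moreover, $i$ precedes all other requests that $S$ may contain. Hence
\[
T(Q,j,\lambda,P)=\min\bigl\{T(Q,j+1,\lambda,P),\ b_i+T(Q,j+1,\lambda\oplus i,P-\bar p_i)\bigr\}.
\]
If $j=k$, each remaining request lies in one of the two halves $Q'$ and $Q''$ of $Q$. The restrictions $\lambda'$ and $\lambda''$ of $\lambda$ are profiles of these halves, and
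\[
T(Q,k,\lambda,P)=\min_{P'+P''=P}\bigl(T(Q',0,\lambda',P')+T(Q'',0,\lambda'',P'')\bigr).
\]

We evaluate these recurrences for the active cells, from short to long. At most two cells of length $\Delta$ meet the pipeline. Combining their entries for $j=0$ and $\lambda=0$ as in the last formula gives $\min\{\hat f(S):\bar p(S)=P\}$ for every $P$. We take the largest $P$ for which this is at most $\tilde c$ and recover $S$ by backtracking. The table has $N^{O(K^4)}$ entries, each of polynomial encoding length.
\qed\end{proof}

\begin{algorithm}[tb]
record every feasible set with fewer than $K$ requests\;
\ForEach{feasible $H$ with $|H|=K$ and each shift $\theta\in\{0,\dots,K-1\}$}{
  form the residual instance of $H$ and discard the cut requests\;
  $S\leftarrow$ set of Lemma~\ref{lem:dp} for the profits $\bar p_i=\lfloor np_i/\pl\rfloor$\;
  $x\leftarrow$ rounding of $z=(1-\frac{10}K)\chi_S$ by Lemma~\ref{lem:pipage}, applied to $\tilde f$\;
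  record $H\cup\{i:x_i=1\}$\;
}
\textbf{return} a most profitable recorded set\;
\caption{Approximation scheme for pipelines\label{alg:pipe}}
\end{algorithm}

\begin{theorem}\label{thm:ptas}
Let $\eps\in(0,1)$, and let $K$ be the smallest odd integer with $K\ge13/\eps$. Algorithm~\ref{alg:pipe} computes a $(1-\eps)$-approximation for the pipeline problem in time $N^{O(1/\eps^4)}$.
\end{theorem}

\begin{proof}
Residual profits are at most $\pl$, so $\bar p_i\le n$, and the running time follows from Lemma~\ref{lem:dp}. Let $\tilde F$ be the multilinear extension of $\tilde f$. In every iteration, Lemma~\ref{lem:pipage}, inequality~\eqref{eq:scale}, and Lemma~\ref{lem:surrogate} give
\[
\tilde f(x)\le\tilde F(z)\le\bigl(1-\tfrac{10}K\bigr)\tilde f(\chi_S)\le\hat f(S)\le\tilde c .
\]
Thus all recorded sets are feasible.

Let $S^*$ be an optimal solution. If $|S^*|<K$, it is recorded. Otherwise, let $H$ consist of its $K$ most profitable requests, so that $\pl\le\OPT/K$. By Lemma~\ref{lem:shift}, there is a shift for which the set $S^\circ$ of uncut requests in $S^*\setminus H$ satisfies $p(S^\circ)\ge(1-\frac1K)(\OPT-p(H))$. By Lemma~\ref{lem:surrogate}, we have $\hat f(S^\circ)\le\tilde c$. The set $S$ computed in this iteration therefore satisfies
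\[
p(S)\ge\frac{\pl}n\,\bar p(S)\ge\frac{\pl}n\,\bar p(S^\circ)\ge p(S^\circ)-\pl .
\]
Finally, Lemma~\ref{lem:pipage} gives
\begin{align*}
p(H)+p^\top x&\ge p(H)+\bigl(1-\tfrac{10}K\bigr)p(S)-\pl\\
&\ge p(H)+\bigl(1-\tfrac{11}K\bigr)\bigl(\OPT-p(H)\bigr)-2\pl\ \ge\ \bigl(1-\tfrac{13}K\bigr)\OPT,
\end{align*}
which is at least $(1-\eps)\OPT$.
\qed\end{proof}

The running time is unlikely to be improvable to a polynomial in $N$ and $1/\eps$. We show this with the familiar encoding of exact covers as all-or-nothing flows.

\begin{theorem}\label{thm:strong}
The pipeline problem is strongly $\NP$-hard, even with unit resistances. It has no fully polynomial-time approximation scheme unless $\mathsf P=\NP$.
\end{theorem}

\begin{proof}
Given a ground set of size $3k$ and a family of triples, it is $\NP$-hard to decide whether some of the triples partition the ground set~\cite{GJ}. Build a path whose vertices are, in this order, a source, the triples, the elements, and a sink. Let $m$ be its number of edges, and give each edge resistance one. There is a request of demand $3$ from the source to each triple. There are requests of demand $1$ from each triple to each of its elements, and from each element to the sink. Put $p_i\define a_i|I_i|$ and $c\define(3k)^2m$.

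By the Cauchy--Schwarz inequality, every feasible set $S$ satisfies
\[
p(S)=\int\ell_S\le\sqrt m\,\norm{\ell_S}\le3km .
\]
The profit $3km$ is attained if and only if some set of requests puts load exactly $3k$ on every edge. This means that all requests into the sink are selected, and that at each inner vertex the selected demand ending there equals the selected demand starting there. Equivalently, each element receives one unit and passes it on, and each triple either receives three units and supplies all its elements or is unused. Such a selection exists if and only if there is an exact cover. All numbers are polynomially bounded integers, which gives both statements.
\qed\end{proof}

\end{document}
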